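# Tempered FRITES: Optimal Diffusion Posterior Sampling for Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

FRITES samples the posterior of an inverse problem by alternating a tilted forward diffusion with the reverse diffusion of the prior. Its main theorem asserts geometric convergence for every positive prior, at an unspecified rate. We show that such a rate can fail to exist, and we construct a chain whose rate is explicit and optimal. Let $e^b$ bound the cost of rejection sampling from the prior, and let $\kappa$ be the condition number of $A^\top A$, where $A$ is the measurement matrix. For every prior, observation and dimension, our sampler reaches total variation error $\varepsilon$ using
$$
\mathrm{poly}(b)\,\exp\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,b\Big)\log\frac2\varepsilon
$$
runs of the reverse diffusion on average. It needs no warm start, isoperimetry, smoothness or moment condition. No algorithm that accesses the prior through such runs has a smaller exponent. We also determine the optimal exponent for nonlinear measurements whose negative log-likelihood is comparable to a quadratic function.

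## 1 Introduction

In a Bayesian inverse problem one observes $y=\mathcal A(x)+\text{noise}$ and wants samples from the posterior $q_0(dx)\propto p(y|x)\,p_0(dx)$. When a diffusion model represents the prior $p_0$, the basic operation is a *reverse pass*: one run of the reverse SDE from a chosen point and noise level. Such priors are used for their ability to describe multimodal and nearly singular data, so guarantees that hold for all priors are of particular interest.

For linear $\mathcal A$, the FRITES chain (Anonymous, 2027) uses one reverse pass per iteration and leaves $q_0$ invariant. Theorem 3 of that paper states that about $\log(1/\varepsilon)/(1-\lambda)$ iterations from an initial law $p$ give error $\varepsilon\sqrt{\chi^2(p\|q_0)}$, for some unquantified $\lambda<1$. Explicit rates for related chains require isoperimetry or a mixture structure, and polynomial-time sampling is impossible in general under standard hardness assumptions (see Appendix A). For arbitrary priors, the best quantitative guarantees we know of come from rejection sampling.

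This paper determines the worst-case number of reverse passes up to a polynomial in $b$. Our contributions are the following.

- **Algorithm.** We temper FRITES and add one artificial state. The chain is exactly reversible, for linear and nonlinear measurements, and never evaluates a density of the prior (Algorithm 1).
- **Theory.** We prove an explicit, dimension-free spectral gap (Theorem 1) and deduce the resulting sampling cost (Theorem 2). A change of chain is necessary, because FRITES can have no spectral gap (Proposition 1).
- **Optimality.** We prove a matching lower bound for all adaptive algorithms that use reverse passes (Theorem 3).

The table gives the exponent $\alpha$ in the cost $e^{\alpha b}$ for linear measurements.

| Method | Exponent | At $\kappa=4$ |
|---|---|---|
| FRITES, worst case | at least $\kappa-1$; possibly no gap if $\kappa>2$ | at least $3$ |
| Rejection from the prior | $1$ | $1$ |
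| Rejection from an isotropic posterior | $1-1/\kappa$ | $3/4$ |
| **This paper, upper and lower bound** | $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ | $1/3$ |

## 2 Preliminaries

Throughout, $C$ denotes an absolute constant, $\varphi$ is the standard Gaussian density on $\mathbb R^d$, and $\mathrm{TV}(p,q)=\sup_S|p(S)-q(S)|$.

### 2.1 Diffusion models

Let $p_0$ be any probability measure on $\mathbb R^d$, noised by $dX_t=-X_t\,dt+\sqrt2\,dW_t$. As in the main theorem of Anonymous (2027), the score and the SDE solver are exact. Started at time $t$ from $e^{-t}z$, the reverse SDE ends with law
$$
R_s(z,dx)\propto e^{-|x-z|^2/2s}\,p_0(dx),\qquad s=e^{2t}-1 .
$$
A reverse pass is one independent draw from $R_s(z,\cdot)$, for any chosen $z$ and $s\in(0,\infty]$, with $R_\infty=p_0$. One pass therefore samples any law proportional to $e^{-G}p_0$, where $G$ is quadratic and its Hessian is a positive multiple of the identity.

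### 2.2 Bayesian inverse problems

Write the posterior as
$$
q_0=B\,e^{-\Phi}p_0,\qquad B^{-1}=\int e^{-\Phi}\,dp_0,
$$
where $\Phi\ge0$ is the negative log-likelihood up to an additive constant. Rejection sampling from the prior takes $B$ passes on average.

**Assumption 1.** *We are given $\Phi$, numbers $b\ge2$ and $\vartheta\in(0,1]$, and a nonnegative quadratic function $E$ with Hessian $Q\neq0$, such that*
$$
\log B\le b,\qquad \vartheta E\le\Phi\le E .
$$

Let $\kappa=\|Q\|/\lambda_{\min}(Q)\in[1,\infty]$. Every nonzero linear measurement with noise $\mathcal N(0,\sigma_y^2I)$ is covered, with $\Phi=E$, $\vartheta=1$ and $Q=A^\top A/\sigma_y^2$. For a nonlinear example, suppose that $y=\mathcal A(\mu)$ and that the tangential cone condition (Hanke et al., 1995)
$$
|\mathcal A(x)-y-\mathcal A'(\mu)(x-\mu)|\le\omega\,|\mathcal A(x)-y|
$$
holds for all $x$, with $\omega<1$. Then one can take $\vartheta=(1-\omega)^2/(1+\omega)^2$. Convexity of $\Phi$ is not required.

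Rejection sampling has an elementary improvement. Let $\mu$ minimize $E$ and put $G(x)=\vartheta\big(E(\mu)+\lambda_{\min}(Q)|x-\mu|^2/2\big)$. For finite $\kappa$ we have $G\le\Phi\le(\kappa/\vartheta)G$. By Jensen's inequality, rejection from the law proportional to $e^{-G}p_0$ then costs at most $B^{1-\vartheta/\kappa}$ passes.

### 2.3 Solving linear inverse problems via FRITES

Let $\Phi=E$, $s=e^{2t}-1\le1/\|Q\|$ and $M_s=s^{-1}I-Q$. In the coordinate $z$, the forward kernel of FRITES with horizon $t$ (Anonymous, 2027, Lemma 3) is
$$
z\sim\mathcal N\big(x-s\nabla E(x),\,s^2M_s\big),
$$
and its reverse kernel is $R_s$. Completing the square shows that their composition $K_t$ is the two-block Gibbs sampler for
$$
X\sim q_0,\qquad W\mid X\sim\mathcal N(M_s^{1/2}X,\,I).\tag{1}
$$

**Proposition 1 (Limits of FRITES).** *Let $d=2$, $A=\mathrm{diag}(1,\kappa^{-1/2})$, $\sigma_y=1$ and $y=0$. The following hold at every admissible horizon $t$.*

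(i) *If $\kappa<\infty$, there is a prior with $B=e^b$ and a start with $\chi^2(p\|q_0)=1$ from which $K_t$ needs at least $e^{(\kappa-1)b}/8$ iterations to reach error $1/4$.*

(ii) *If $\kappa>2$, there is a prior with a smooth positive density for which the following fails: $O(\log(1/\varepsilon))$ iterations give error at most $\varepsilon\sqrt{\chi^2(p\|q_0)}$ for every $p$. This is so even if the implied constant depends on the prior and on $t$.*

The proof is in Appendix B.1. Positivity is the only condition that Anonymous (2027) places on the prior. Part (ii) therefore contradicts its finite-step bound (Theorem 3 and Corollary 2 there) at every horizon where its conditions on the likelihood hold, which includes all small horizons. The step that fails is the square-integrability of the kernel asserted in its Appendix C.7.

## 3 Method

### 3.1 Tempered forward and reverse steps

Fix an anchor $x_*\in\mathbb R^d$ and define
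$$
h(x)=(\|Q\|I-Q)^{1/2}(x-x_*),\qquad V=\tfrac12|h|^2,\qquad U=E+V .
$$
The function $U$ is a nonnegative quadratic with Hessian $\|Q\|I$. We analyze the chain under the following condition, which Section 3.3 derives from Assumption 1 when $\kappa<\infty$.

**Assumption 2.** *We have $0\le\Phi\le E$, and we are given $b\ge2$, $D\ge1$ and $\Gamma\in[0,b]$ such that $\log B\le b$ and, $p_0$-almost everywhere,*
$$
U\le D(1+\Phi),\qquad \max_{0\le u\le1}(1-u)\big(\min\{b,\,E+uV\}-\Phi\big)\le\Gamma .\tag{2}
$$

We first damp the tails of the prior. Put
$$
\eta=\frac1{D(b+1)},\qquad \nu\propto e^{-\eta U}p_0,\qquad B'=B\int e^{-\eta U}dp_0,
$$
where $\nu$ is a probability measure. For a guess $\beta>0$ of the unknown $B'$, let
$$
f=\beta e^{\eta U-\Phi},\qquad r=\beta e^{\eta U-E}\le f,\qquad m=\beta/B'.
$$
Then $f\nu=m\,q_0$. The chain lives on $\mathbb R^d\cup\{\partial\}$, where $\partial$ is an artificial state. Its target is
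$$
\pi=\delta_\partial+(1+f)\nu,\qquad \bar\pi=\pi/(2+m).
$$

For an inverse temperature $c\in[0,1]$ and a vector $w\in\mathbb R^d$, define
$$
H=c\log r+\sqrt c\,\langle w,h\rangle-cV=c\log\beta+\sqrt c\,\langle w,h\rangle-c(1-\eta)U .
$$
Let $\nu_\theta\propto e^{\theta H}\nu$ be the corresponding probability measures, with the dependence on $(c,w)$ suppressed. By the second expression for $H$, one reverse pass samples $\nu_\theta$ for any $\theta\in[0,1]$.

With $g\sim\mathcal N(0,1)$, the remaining parameters are
$$
\delta=\mathbb P\big(g\ge\sqrt{2\Gamma+6}\big),\qquad \tau=\log(4/\delta),\qquad S=D(b+1)^2,
$$
$$
k=\lceil b\rceil+2,\qquad n=\lceil6D(S+\tau+1)\rceil .
$$

**Algorithm 1 (one iteration of Tempered FRITES).** With probability $1/2$, do nothing. Otherwise draw $c$ uniformly from $\{0,1/k,\dots,1\}$ and apply one of the two moves below, each with probability $1/2$. The state is unchanged unless a jump is specified.

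- **Forward-reverse move $\mathsf G_c$.** At $x\in\mathbb R^d$, with probability $r(x)^c/(1+f(x))$, draw $w\sim\mathcal N(\sqrt c\,h(x),I)$ and jump to a draw from $\nu_1$.
- **Exchange move $\mathsf X_c$.** Write $\bar H=\frac1n\sum_{j=1}^nH(Z_j)$.
  - At $x\in\mathbb R^d$, proceed with probability $r(x)^c/(1+f(x))$. Draw $w\sim\mathcal N(\sqrt c\,h(x),I)$ and independent $Z_j\sim\nu_{j/n}$. Jump to $\partial$ with probability $\min\{1,e^{-\bar H}\}$.
  - At $\partial$, draw $w\sim\mathcal N(0,I)$ and independent $Z_j\sim\nu_{(j-1)/n}$. With probability $\min\{1,e^{\bar H}\}$, jump to a fresh draw from $\nu_1$.

The probabilities are valid because $r^c\le\max\{1,r\}\le1+f$. An iteration uses at most $n+1$ passes and one evaluation of $\Phi$. For linear measurements, the jump made by $\mathsf G_1$ is a FRITES iteration at its largest horizon.

### 3.2 Invariant measure and finite-step error bound

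**Theorem 1 (Finite-step error bound).** *Under Assumption 2, the kernel $P$ of Algorithm 1 is reversible for $\bar\pi$, for every $\beta>0$. If $m\le2$, its spectral gap is at least*
$$
\gamma:=\frac{\delta}{192(k+1)}\ \ge\ \frac{e^{-\Gamma}}{C\,b^{3/2}} .
$$
*In that case, for every initial law $p$ and every $N$,*
$$
\mathrm{TV}(pP^N,\bar\pi)\le\tfrac12(1-\gamma)^N\sqrt{\chi^2(p\|\bar\pi)},\qquad \mathrm{TV}(\delta_\partial P^N,\bar\pi)\le e^{-\gamma N}.
$$

The proof, in Appendix B.2, pairs each point $x$ with a share of the mass at $\partial$. This reduces the Dirichlet form to overlaps between two Gaussians, whatever the geometry of the prior. Each $x$ then uses its best temperature, which produces the expression in (2).

If we draw from $\bar\pi$ and keep a point $x\in\mathbb R^d$ with probability $f(x)/(1+f(x))$, the kept point has law $q_0$. A doubling search finds a suitable $\beta$. Appendix B.3 gives the details.

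**Corollary 1.** *Under Assumption 2, for any $\varepsilon\in(0,1)$, one can sample within total variation $\varepsilon$ of $q_0$ using at most $CD^2b^5e^\Gamma\log(2/\varepsilon)$ reverse passes in expectation.*

### 3.3 The optimal exponent for linear and nonlinear measurements

Define
$$
\alpha(\kappa,\vartheta)=\begin{cases}1-\vartheta,&\kappa\vartheta\le1,\\[2pt] \dfrac{(\sqrt\kappa-\sqrt\vartheta)^2}{\kappa-1},&1<\kappa\vartheta<\infty,\\[6pt] 1,&\kappa=\infty.\end{cases}
$$
For linear measurements this is
$$
\alpha(\kappa,1)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

**Theorem 2 (Upper bound).** *Under Assumption 1, for every prior, every dimension and every $\varepsilon\in(0,1)$, one can sample within total variation $\varepsilon$ of $q_0$ using at most*
$$
C\,b^9\,e^{\alpha(\kappa,\vartheta)\,b}\,\log(2/\varepsilon)
$$
*reverse passes in expectation.*

**Theorem 3 (Lower bound).** *Let $b\ge2$, $\kappa\in[1,\infty]$ and $\vartheta\in(0,1]$. In dimension $1+\lceil256b^2\rceil$ there is a likelihood with these parameters, linear if $\vartheta=1$, with the following property. Suppose that an adaptive randomized algorithm accesses the prior only through reverse passes, and has error at most $1/4$ for every prior with $\log B\le b$. Then for some such prior it uses at least*
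$$
e^{\alpha(\kappa,\vartheta)\,b}/500
$$
*passes in expectation.*

The proofs are in Appendices B.4 and B.5. The hard prior hides half of the posterior mass at a random point of a sphere that carries the whole prior.

For every $1<\kappa<\infty$, the exponent $\alpha$ is strictly below the rejection exponent $1-\vartheta/\kappa$. For nonlinear measurements, anisotropy does not affect the exponent until $\kappa$ exceeds $1/\vartheta$.

### 3.4 Underdetermined measurements

When $A$ has a kernel and the prior is unrestricted, Theorem 3 shows that rejection sampling is optimal in the worst case. A bound on the support of the prior lowers the exponent again.

**Corollary 2.** *Consider linear measurements and priors with $\log B\le b$ that are supported in a known ball of radius $R$. Suppose that $\rho:=\|Q\|R^2/2\ge2b\geq4$. Then $Cb^9e^{b-b^2/\rho}\log(2/\varepsilon)$ expected passes suffice for error $\varepsilon$. In the worst case, $e^{b-b^2/\rho}/500$ are necessary for error $1/4$.*

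## 4 Conclusion

Tempering and one artificial state give forward-reverse iterations an explicit spectral gap for arbitrary priors. The resulting exponent is optimal, both for linear measurements and for the nonlinear class in Assumption 1.

The cost remains exponential in $b$, as Theorem 3 requires, and structured priors can be much easier. The upper bound assumes exact reverse passes and a known bound $b$. The lower bound concerns worst-case observations and counts reverse passes, so it does not cover algorithms that inspect exact score values.

# Appendix

## A Related works

One line of work builds Markov chains from reverse passes. FRITES develops the tilted transport of Bruna & Han (2024), and its spectral argument follows Xu & Chi (2024). Wang et al. (2026) obtain the same exact Gibbs sampler for linear measurements and add replica exchange over diffusion time. Takao et al. (2026) obtain exact invariance for nonlinear measurements by a Metropolis correction. Exact invariance is thus known, and our contribution is the rate.

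A second line proves explicit rates under structural assumptions. Chen et al. (2022) treat the proximal sampler under functional inequalities. Chen et al. (2026) treat mixtures of Poincaré components, with a gap bound that decays exponentially in their squared separation. Xun et al. (2025) treat globally or locally log-concave priors, and Bruna & Han (2024) give conditions under which the boosted posterior is log-concave. These results can be far stronger than ours on their classes, but they do not cover arbitrary priors.

A third line proves computational hardness (Gupta et al., 2024; Bruna & Han, 2024; Moitra et al., 2026). It excludes polynomial-time algorithms without identifying the optimal exponent. Moitra et al. also use Gaussian linearization of a quadratic form, the Hubbard–Stratonovich transform, to sample low-rank convex tilts. Our variable $w$ is another instance of that transform.

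The components of Algorithm 1 are classical. They are simulated tempering (Marinari & Parisi, 1992), an artificial atom (Brockwell & Kadane, 2005; Lee et al., 2014), and a bridged exchange move for unknown normalizing constants (Neal, 2001; Murray et al., 2006). The conditional-variance form of a Gibbs sampler goes back to Liu et al. (1994). The example in Proposition 1(ii) adapts the widely spaced sub-Gaussian mixtures of Block et al. (2022). To our knowledge, the combination of these components, its gap bound and the exponent $\alpha(\kappa,\vartheta)$ are new.

## B Proof of theoretical results

### B.1 Proof of Proposition 1

Let $(X,W,X')$ be one stationary step of the Gibbs sampler (1). For measurable sets $\mathcal S$ and $\mathcal T$,
$$
\mathbb P(X\in\mathcal S,\,X'\notin\mathcal S)=\mathbb E\,\mathrm{Var}(1_{\mathcal S}(X)\mid W)\le\mathbb P\big(1_{\mathcal S}(X)\ne1_{\mathcal T}(W)\big)=:\mathrm{err}.
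$$
Start from $p=q_0(\cdot\mid\mathcal S)$. Every later law is at most $q_0/q_0(\mathcal S)$, so a union bound gives
$$
\mathrm{TV}(pK_t^N,q_0)\ge1-q_0(\mathcal S)-N\,\mathrm{err}/q_0(\mathcal S).\tag{3}
$$
After rescaling, the second coordinate of $W$ is $\widetilde W=X_2+\text{noise}$. The noise is centered Gaussian with precision $1/s-1/\kappa\ge m_0:=1-1/\kappa$.

**Part (i).** Let $p_0$ be uniform on the two points $(0,\pm\sqrt{2\kappa b})$. Then $q_0=p_0$ and $B=e^b$. Take $\mathcal S=\{x_2>0\}$ and test whether $\widetilde W>0$. This gives $\mathrm{err}\le e^{-m_0\kappa b}=e^{-(\kappa-1)b}$, and (3) proves the claim.

**Part (ii).** Let $\chi_0$ be a smooth probability density supported in $[0,1]$, and put $R_j=(j+1)!$. Define
$$
q_0(x)\propto e^{-x_1^2}\Big(e^{-x_2^4}+\sum_{j\ge1}e^{-R_j^2/4}\chi_0(x_2-R_j)\Big).
$$
Since $1/(2\kappa)<1/4$, the function $e^\Phi q_0$ is integrable. Normalizing it gives a smooth positive prior whose posterior is $q_0$.

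Since $m_0>1/2$, we can fix $\zeta\in(0,1/2)$ with $m_0(1-2\zeta)^2>1/2$. Take $\mathcal S_j=\{x_2\ge R_j\}$, so that $q_0(\mathcal S_j)\ge e^{-R_j^2/4}/C$, and test whether $\widetilde W\ge(1-\zeta)R_j$. For large $j$ no bump meets $(\zeta R_j,R_j)$. Splitting according to whether $X_2$ lies above, in or below this interval,
$$
\mathrm{err}\le q_0(\mathcal S_j)\,e^{-m_0\zeta^2R_j^2/2}+Ce^{-\zeta^4R_j^4}+e^{-m_0(1-2\zeta)^2R_j^2/2}.
$$
Thus $\mathrm{err}/q_0(\mathcal S_j)\le e^{-\omega R_j^2}$ for some $\omega>0$ and all large $j$.

The start $p_j=q_0(\cdot\mid\mathcal S_j)$ has $\chi^2(p_j\|q_0)\le Ce^{R_j^2/4}$. The bound in (ii) would therefore give error at most $1/4$ after $O(R_j^2)$ iterations. By (3), the error at that time tends to $1$. ∎

### B.2 Proof of Theorem 1

We begin with two consequences of Assumption 2. It gives $\eta U\le(1+\Phi)/(1+b)$, and hence $e^{\eta U-\Phi}\le e^{1/3}$. Since $q_0=B'e^{\eta U-\Phi}\nu$ has mass one, $B'\ge e^{-1/3}$. Also $B'\le B$, and $\int e^{\eta U}d\nu=B/B'\le e^{b+1}$. With Jensen's inequality we obtain
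$$
\tfrac12<B'\le e^b,\qquad \int U\,d\nu\le S.\tag{4}
$$
Next, if $m\le2$, considering the cases $\Phi\le b$ and $\Phi>b$ gives
$$
\log r\le\log f\le\log2+b-\Phi+\frac{1+\Phi}{1+b}\le(b-\Phi)_++2.\tag{5}
$$

Fix $(c,w)$ and write $\Psi=\int e^Hd\nu$. The measure $\nu$ has Gaussian tails, so this integral is finite. Define
$$
P_-=\bigotimes_{j=1}^n\nu_{(j-1)/n},\qquad P_+=\bigotimes_{j=1}^n\nu_{j/n},\qquad \mathsf a(w)=\mathbb E_{P_-}\min\{1,e^{\bar H}\}.
$$
For a $\pi$-reversible kernel $K$, let $\mathcal E_K(F)=\frac12\iint(F(x)-F(x'))^2\,\pi(dx)K(x,dx')$.

**Lemma 1 (Reversibility).** *The kernels $\mathsf G_c$ and $\mathsf X_c$ are $\pi$-reversible. If $F(\partial)=0$, then*
$$
\mathcal E_{\mathsf G_c}(F)+\mathcal E_{\mathsf X_c}(F)=\int\Big[\Psi\,\mathrm{Var}_{\nu_1}(F)+\mathsf a(w)\,\nu_1(F^2)\Big]\varphi(w)\,dw .
$$

*Proof.* Under $\pi$, the mass of being at $x$, proceeding, and drawing $w$ is
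$$
r(x)^c\,\varphi\big(w-\sqrt c\,h(x)\big)\,\nu(dx)\,dw=\Psi\,\nu_1(dx)\,\varphi(w)\,dw .
$$
The jumps of $\mathsf G_c$ therefore have joint measure $\int\Psi\,\nu_1(dx)\nu_1(dx')\varphi(w)\,dw$. This is symmetric and gives the first term.

The normalizing constants telescope, so $dP_+/dP_-=e^{\bar H}/\Psi$. Hence
$$
\Psi\,\mathbb E_{P_+}\min\{1,e^{-\bar H}\}=\mathbb E_{P_-}\min\{e^{\bar H},1\}=\mathsf a(w).
$$
The flows of $\mathsf X_c$ from $dx$ to $\partial$ and from $\partial$ to $dx$ thus both equal $\int\mathsf a(w)\,\nu_1(dx)\varphi(w)\,dw$. This gives reversibility and the second term. ∎

**Lemma 2 (The bridge is long enough).** *For each $c\in[0,1]$ there is a set $\mathcal W_c$, of standard Gaussian measure at least $1-\delta/2$, on which $\mathsf a(w)\ge\frac12\min\{1,\Psi\}$.*

*Proof.* Let $\Lambda(\theta)=\log\int e^{\theta(H-c\log\beta)}d\nu$. This function is convex and differentiable on $[0,\infty)$, with $\Lambda(0)=0$. The formula for $dP_+/dP_-$ gives
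$$
\mathsf a(w)=\int\min\{dP_-,\Psi\,dP_+\}\ge\min\{1,\Psi\}\big(1-\mathrm{TV}(P_-,P_+)\big).
$$
By Pinsker's inequality and telescoping,
$$
4\,\mathrm{TV}(P_-,P_+)^2\le\mathrm{KL}(P_+\|P_-)+\mathrm{KL}(P_-\|P_+)=\mathbb E_{P_+}\bar H-\mathbb E_{P_-}\bar H=\frac{\Lambda'(1)-\Lambda'(0)}n .
$$
It suffices to show that $\Lambda'(1)-\Lambda'(0)\le n$ outside a set of measure $2e^{-\tau}=\delta/2$.

By (4), $|\nu(h)|^2\le2\nu(V)\le2S$. So, except with probability $e^{-(S+\tau)^2/4S}\le e^{-\tau}$, we have $\langle w,\nu(h)\rangle\ge-S-\tau$. On this event,
$$
\Lambda(1)\ge\Lambda'(0)=\sqrt c\,\langle w,\nu(h)\rangle-c(1-\eta)\nu(U)\ge-2S-\tau .
$$

Now let $\theta=1+1/(2D)\le3/2$. By Assumption 2,
$$
\theta V-(1-\eta)U=\frac V{2D}+\eta U-E\le\Big(\frac12+\frac13\Big)(1+\Phi)-\Phi\le1 .
$$
Integrating over $w$ first gives
$$
\mathbb E_w\,e^{\Lambda(\theta)}=\int e^{c\theta(\theta V-(1-\eta)U)}d\nu\le e^{3/2}.
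$$
By Markov's inequality, $\Lambda(\theta)\le\tau+3/2$ except with probability $e^{-\tau}$. On the intersection of the two good events, convexity yields
$$
\begin{aligned}
\Lambda'(1)-\Lambda'(0)&\le2D\big(\Lambda(\theta)-\Lambda(1)\big)+2S+\tau\\
&\le2D\big(2S+2\tau+\tfrac32\big)+2S+\tau\le n.\qquad∎
\end{aligned}
$$

**Lemma 3 (Every point has a good temperature).** *Suppose that $m\le2$, and let*
$$
J_c(x)=\int\min\Big\{1,\frac{e^{H(x)}}{\max\{1,f(x)\}}\Big\}\varphi(w)\,dw .
$$
*For $\nu$-almost every $x$, some $c\in\{0,1/k,\dots,1\}$ satisfies $J_c(x)\ge\delta$.*

*Proof.* If $f(x)\le1$, then $J_0(x)=1$. Suppose that $f(x)>1$, and put $v_c=cV(x)$ and $a_c=\log f(x)-c\log r(x)$. Since $r\le f$, we have $a_c\ge0$. Moreover $J_c(x)=J(v_c,a_c)$, where
$$
J(v,a)=\mathbb E\min\{1,e^{-a}Y\},\qquad Y=e^{\sqrt{2v}\,g-v}.
$$

*Step 1: a Gaussian overlap bound.* For $v,a\ge0$ let $I(v,a)=\max_{0\le u\le1}(1-u)(a+uv)$. We claim that
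$$
J(v,a)\ge\mathbb P\big(g\ge\sqrt{2I(v,a)}\big).\tag{6}
$$
If $a<v$, then $I=(a+v)^2/4v$, and the right side equals $\mathbb P(Y\ge e^a)\le J$. If $a\ge v$, then $I=a$, and a Gaussian change of measure gives
$$
J\ge e^{-a}\,\mathbb E[Y1_{Y\le e^a}]=e^{-a}\,\mathbb P\big(\sqrt{2v}\,g+v\le a\big)\ge\tfrac12e^{-a}\ge\mathbb P\big(g\ge\sqrt{2a}\big).
$$

*Step 2: the best temperature.* The function $(1-u)(a_c+uv_c)$ is continuous on $[0,1]^2$, affine in $c$ and concave in $u$. By the minimax theorem,
$$
\min_{0\le c\le1}I(v_c,a_c)=\max_{0\le u\le1}(1-u)\min\{\log f,\ E-\Phi+uV\}.
$$
By (5), (2) and $\Gamma\ge0$, the right side is at most $\Gamma+2$.

*Step 3: rounding.* Round a minimizing $c$ down to the grid. This does not increase $v_c$. By (5), it increases $a_c$ by at most $(b+2)/k\le1$. The function $I$ is nondecreasing in both arguments and $1$-Lipschitz in $a$, so $I\le\Gamma+3$ at the grid point. Now apply (6). ∎

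**Proof of Theorem 1.** We have
$$
P=\frac12\,\mathrm{Id}+\frac1{4(k+1)}\sum_c(\mathsf G_c+\mathsf X_c).
$$
This kernel is reversible by Lemma 1, and it is positive semidefinite because it is lazy. Suppose that $m\le2$, and let $F\in L^2(\pi)$. Subtracting a constant, assume that $F(\partial)=0$.

Fix $c$ and $w\in\mathcal W_c$, and consider the measure
$$
\sigma=\min\Big\{\frac{1+f}{1+m},\,e^H\Big\}\,\nu .
$$
It satisfies $\sigma\le\Psi\nu_1$. Its mass is at most $\min\{1,\Psi\}$, because $(1+f)\nu$ has mass $1+m$. Using $F^2\le2(F-\nu_1F)^2+2(\nu_1F)^2$ and Lemma 2,
$$
\begin{aligned}
\int F^2d\sigma&\le2\Psi\,\mathrm{Var}_{\nu_1}(F)+2\min\{1,\Psi\}\,(\nu_1F)^2\\
&\le4\Big[\Psi\,\mathrm{Var}_{\nu_1}(F)+\mathsf a(w)\,\nu_1(F^2)\Big].
\end{aligned}
$$
On the other hand, $1+m\le3$ and $1+f\le2\max\{1,f\}$, so
$$
\sigma\ge\frac16\min\Big\{1,\frac{e^H}{\max\{1,f\}}\Big\}(1+f)\,\nu .
$$
Integrate over $w\in\mathcal W_c$. The last minimum is at most $1$, so leaving out the complement of $\mathcal W_c$ costs at most $\delta/2$ at each $x$. By Lemma 1,
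$$
\mathcal E_{\mathsf G_c}(F)+\mathcal E_{\mathsf X_c}(F)\ge\frac1{24}\int F^2\,\big(J_c-\delta/2\big)_+\,(1+f)\,d\nu .
$$
Summing over $c$ and using Lemma 3,
$$
\mathcal E_P(F)\ge\frac{\delta}{192(k+1)}\int F^2d\pi\ge\gamma\int(F-\bar\pi F)^2\,d\pi .
$$

The spectral gap is therefore at least $\gamma$, and $P$ has norm at most $1-\gamma$ on the mean-zero functions in $L^2(\bar\pi)$. The first error bound follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. The second follows from $\chi^2(\delta_\partial\|\bar\pi)=1+m\le3$.

Finally, use $\Gamma\le b$ and the standard bound $\mathbb P(g\ge z)\ge e^{-z^2/2}/(\sqrt{2\pi}(1+z))$ for $z\ge0$. They give $\delta\ge e^{-\Gamma}/(C\sqrt b)$, which is the stated bound on $\gamma$. They also give $\tau\le Cb$, and hence $n\le CD^2b^2$. ∎

### B.3 Proof of Corollary 1

A *trial of length $N$* runs Algorithm 1 for $N$ iterations from $\partial$. If it ends at $x\in\mathbb R^d$, it accepts $x$ with probability $f(x)/(1+f(x))$. If $m\le2$, Theorem 1 gives, for every measurable $\mathcal S\subseteq\mathbb R^d$,
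$$
\Big|\mathbb P(\text{a point of }\mathcal S\text{ is accepted})-\frac m{2+m}\,q_0(\mathcal S)\Big|\le e^{-\gamma N}.\tag{7}
$$

**Step 1: choosing $\beta$.** Try $\beta=2^j$ for $j=-1,0,\dots,\lceil b/\log2\rceil$ in order. At each value run $\lceil C\log(b/\varepsilon)\rceil$ independent trials of length $\lceil4/\gamma\rceil$. Stop when the acceptance frequency is at least $2/9$, or at the last value.

By (4), there is a first index $j_*$ with $m\ge1$, and $m<2$ at that index. Since $e^{-4}<1/27$, (7) and Hoeffding's inequality show the following. With probability at least $1-\varepsilon/4$, every frequency observed at an index $j\le j_*$ is within $2/27$ of $m/(2+m)$. This ratio is at most $1/9$ when $m\le1/4$, and at least $1/3$ at $j_*$. On that event the selected $\beta$ therefore has $1/4<m<2$.

**Step 2: sampling.** With the selected $\beta$, run up to $\lceil10\log(4/\varepsilon)\rceil$ independent trials of length $\lceil\gamma^{-1}\log(100/\varepsilon)\rceil$. Return the first accepted point, or $x_*$ if there is none.

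If Step 1 succeeded, each trial accepts with probability at least $1/9-1/100>1/10$. By (7), an accepted point has law within $20\cdot\varepsilon/100$ of $q_0$. All trials fail with probability at most $\varepsilon/4$. The total error is at most $\varepsilon/4+\varepsilon/5+\varepsilon/4<\varepsilon$.

**Step 3: cost.** Step 1 uses at most $C\gamma^{-1}b\log(b/\varepsilon)$ iterations. The expected number of trials in Step 2 is at most $10+(\varepsilon/4)\lceil10\log(4/\varepsilon)\rceil\le C$. Each iteration uses at most $CD^2b^2$ passes, and $\gamma^{-1}\le Cb^{3/2}e^\Gamma$. Multiplying these bounds proves the claim. ∎

### B.4 Proof of Theorem 2 and the upper bound in Corollary 2

If $\kappa=\infty$, use rejection sampling from the prior. For finite $\kappa$ we have
$$
\alpha(\kappa,\vartheta)=\max_{0\le u\le1}(1-u)\Big(1-\frac{\vartheta}{k_u}\Big),\qquad k_u=1+u(\kappa-1).\tag{8}
$$
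For $\kappa=1$ this is clear, with maximizer $u_*=0$. For $\kappa>1$ the expression equals $(\kappa+\vartheta-k_u-\kappa\vartheta/k_u)/(\kappa-1)$. It is largest at $k_u=\max\{1,\sqrt{\kappa\vartheta}\}$, which gives (8). The maximizer is
$$
u_*=\frac{(\sqrt{\kappa\vartheta}-1)_+}{\kappa-1}\le\frac12 .
$$

Suppose first that $\kappa/\vartheta\ge b^2$. Taking $u=1/b$ gives $k_u\ge\kappa/b$, so $\alpha\ge(1-1/b)^2\ge1-2/b$. Rejection sampling from the prior then costs at most $e^b\le e^2e^{\alpha b}$.

Otherwise let $x_*$ minimize $E$. Then $V\le(\kappa-1)E$, so $U\le(\kappa/\vartheta)\Phi$. Moreover,
$$
\min\{b,E+uV\}-\Phi\le\min\{b,k_uE\}-\vartheta E\le b\Big(1-\frac\vartheta{k_u}\Big).
$$
Assumption 2 thus holds with $D=\kappa/\vartheta<b^2$ and $\Gamma=\alpha b$. Corollary 1 proves Theorem 2.

For Corollary 2, let $x_*$ be the center of the ball. Then $V\le\rho$ on the support, and $\Phi=E$. Since $\rho\ge2b$, Assumption 2 holds with $D=\rho$ and
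$$
\Gamma=\max_{0\le u\le1}(1-u)\min\{b,u\rho\}=b-b^2/\rho .
$$
Use Corollary 1 if $\rho<b^2$. If $\rho\ge b^2$, rejection sampling costs at most $e^{\Gamma+1}$. ∎

### B.5 Proof of Theorem 3 and the lower bound in Corollary 2

Let $\ell=\lceil256b^2\rceil$, and write $x=(x_0,x')\in\mathbb R\times\mathbb R^\ell$. Fix $u\in(0,1/2]$ and $\rho>0$, and put $\bar u=1-u$. We require that $\rho(u+\bar u/\kappa)=b$, with the convention $1/\infty=0$.

**Step 1: the instance.** Let $Q=\mathrm{diag}(1,1/\kappa,\dots,1/\kappa)$ and $E(x)=\frac12x^\top Qx$. Set
$$
\Phi=\chi E,\qquad \chi(x)=\vartheta+(1-\vartheta)\min\Big\{1,\frac{x_0^2}{u|x|^2}\Big\},\qquad\chi(0)=1 .
$$
Then $\vartheta E\le\Phi\le E$. This is the likelihood of $y=0$ under the map $\mathcal A(x)=\sqrt{\chi(x)}\,Q^{1/2}x$ with unit Gaussian noise. The map is linear if $\vartheta=1$.

Let $p_\circ$ be the law of $(\pm\sqrt{2u\rho},\ \sqrt{2\bar u\rho}\,\Omega)$, where the sign is fair and $\Omega$ is independent and uniform on $\mathbb S^{\ell-1}$. On its support $\Phi=b$. For $\xi\in\mathbb S^{\ell-1}$ define
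$$
x_\xi=(0,\sqrt{2\rho}\,\xi),\qquad L=b-\Phi(x_\xi)=b-\frac{\vartheta\rho}\kappa\in[0,b],\qquad p_\xi=\frac{p_\circ+e^{-L}\delta_{x_\xi}}{1+e^{-L}} .
$$
The prior $p_\xi$ has $B=e^b(1+e^{-L})/2\le e^b$. Its posterior gives mass $1/2$ to $x_\xi$.

**Step 2: a bound on the sphere.** Let $\psi(a)=\log\mathbb Ee^{a\Omega_1}$ and $v=a^2/2\ell$. The moments of $\Omega_1$ give
$$
e^{\psi(a)}=\sum_{j\ge0}\frac{v^j}{j!}\prod_{i=0}^{j-1}\Big(1+\frac{2i}\ell\Big)^{-1}.
$$
The product lies between $e^{-j(j-1)/\ell}$ and $1$. Jensen's inequality for a Poisson variable of mean $v$ therefore gives
$$
\frac{a^2}{2\ell}-\frac{a^4}{4\ell^3}\le\psi(a)\le\frac{a^2}{2\ell}.\tag{9}
$$

**Step 3: one pass rarely returns $x_\xi$.** Let $\xi$ be uniform on the sphere, and fix a query $(z,s)$. The prior is supported on $\{|x|^2=2\rho\}$, so the pass samples the tilt of $p_\xi$ by $e^{\langle z,x\rangle/s}$. Put $a=\sqrt{2\rho}\,|z'|/s$, and rotate so that $z'$ points along the first axis. Since $\cosh\ge1$, the odds of returning $x_\xi$ are at most
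$$
O=\exp\big(-L+a\xi_1-\psi(\sqrt{\bar u}\,a)\big).
$$
We claim that
$$
\mathbb E_\xi\min\{1,O\}\le e^{1-\bar uL}.\tag{10}
$$
We use $\min\{1,O\}\le O^\theta$ for $\theta\in[0,1]$. Let $a_0=\sqrt2\,\ell^{3/4}$.

If $a\le a_0$, take $\theta=\bar u$. The quadratic terms in (9) cancel, and
$$
\log\mathbb E\,O^{\bar u}=-\bar uL+\psi(\bar ua)-\bar u\,\psi(\sqrt{\bar u}\,a)\le-\bar uL+\frac{a^4}{4\ell^3}\le1-\bar uL .
$$

If $a>a_0$, use the convexity of $\psi$, together with $\psi(0)=0$, $\bar u\ge1/2$ and (9). These give
$$
\psi(\sqrt{\bar u}\,a)\ge\frac a{a_0}\,\psi(\sqrt{\bar u}\,a_0)\ge\frac a{a_0}\Big(\frac{\sqrt\ell}2-1\Big).
$$
With $\theta=a_0/(4a)$ we obtain
$$
\log\mathbb E\,O^\theta\le\psi(a_0/4)-\frac14\Big(\frac{\sqrt\ell}2-1\Big)\le\frac14-\frac{\sqrt\ell}{16}\le1-b .
$$
Since $\bar uL\le b$, this proves (10).

**Step 4: adaptive algorithms.** Suppose that an algorithm has error at most $1/4$ and uses at most $N$ passes in expectation, for every $p_\xi$. It then outputs $x_\xi$ with probability at least $1/4$.

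Conditionally on not returning $x_\xi$, a pass for $p_\xi$ has the law of the same pass for $p_\circ$. We can therefore couple the run on $p_\xi$ with a run on $p_\circ$ that is independent of $\xi$, so that the two agree until a pass returns $x_\xi$. The output can equal $x_\xi$ only in the following cases.

- The run on $p_\xi$ uses more than $8N$ passes. This has probability at most $1/8$.
- The two runs separate within the first $\lfloor8N\rfloor$ passes. By (10), applied to the queries of the run on $p_\circ$, this has probability at most $8Ne^{1-\bar uL}$.
- The run on $p_\circ$ outputs $x_\xi$. This has probability zero.

Hence
$$
N\ge\frac{e^{\bar uL}}{64e}.\tag{11}
$$

**Step 5: choice of parameters.** For finite $\kappa$, take $u=\max\{u_*,1/b\}\le1/2$. Then $L=b(1-\vartheta/k_u)$. This expression is nondecreasing in $u$, and $u\le u_*+1/b$. By (8), $\bar uL\ge\alpha b-1$.

For $\kappa=\infty$, take $u=1/b$, so that $\bar uL=b-1$. Since $64e^2<500$, (11) proves Theorem 3.

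For Corollary 2, take $\kappa=\infty$, $\vartheta=1$ and $u=b/\rho\le1/2$. The priors are supported in the ball of radius $\sqrt{2\rho}$, with $\|Q\|=1$ and $\bar uL=b-b^2/\rho$. Apply (11). ∎
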